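# Oblivious sampling along slices for multidimensional signals with Fourier constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many $k$-dimensional slices of a convex region in $\mathbb R^d$ must be recorded to reconstruct a noisy signal whose Fourier power spectrum obeys a prior distribution. The slices are chosen obliviously: only an upper bound $s$ on the effective dimension of the prior is known. For every $1\le k<d$, and up to logarithmic factors in $s$, the answer is $s^{(d-k)/d}$ on a polytope and $s^{d-k}$ on a smooth body. On the worst convex body it is $s^\gamma$, where $\gamma$ is the harmonic mean of $d-k$ and $d-1$. Thus smooth bodies are the hardest to scan along lines, but not along planes. For planar sections in $\mathbb R^3$ the three exponents are $1/3$, $1$ and $4/3$. If slices may extend outside the region, every convex body has the exponent of a polytope. No bound depends on the target accuracy, the bandwidth or a frequency gap.

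## 1 INTRODUCTION

Many instruments do not read a signal one point at a time. A moving sensor records a whole line and an imaging device records a whole plane, so the relevant cost is the number of such *slices*. We consider signals of the form

$$f(x)=(\mathcal F\alpha)(x)=\int\alpha(\xi)e^{i\langle\xi,x\rangle}\,d\mu(\xi),\qquad\alpha\in L^2(\mu),$$

where the probability measure $\mu$ is a prior on the power spectrum. This covers bandlimited, multiband and Fourier-sparse signals, as well as kriging with any continuous stationary kernel.

When $\mu$ is known, $\tilde O(s)$ point samples suffice, where $s$ is the effective dimension. Avron et al. (2019) showed that on an interval the points can be chosen without knowing $\mu$. Xu and Gu (2023) extended this to polytopes and drew attention to the shape of the region. Their setting raises a question with no one-dimensional counterpart: *how many slices does an oblivious scanner need, and which shapes are hardest to scan?*

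Fix $1\le k<d$ and put

$$q=d-k,\qquad\gamma=\frac{2q(d-1)}{q+d-1}.$$

We prove the following.

- On a polytope, $\tilde\Theta(s^{q/d})$ slices of dimension $k$ are necessary and sufficient. The same number suffices for any convex body if we may sample outside it.
- On a convex body with $C^2$ boundary, the number is $\tilde\Theta(s^q)$.
- On every convex body $\tilde O(s^\gamma)$ slices suffice. One fixed body requires this many, up to logarithms, for all large $s$.

In low dimensions the exponents are as follows.

| Slices | Polytope | Smooth body | Worst convex body |
|---|---|---|---|
| lines in $\mathbb R^2$ | $1/2$ | $1$ | $1$ |
| lines in $\mathbb R^3$ | $2/3$ | $2$ | $2$ |
| planes in $\mathbb R^3$ | $1/3$ | $1$ | $4/3$ |

In particular, there is a convex body in $\mathbb R^3$ on which an oblivious scanner needs polynomially more whole planes than an informed one needs points. The upper bounds use ridge regression, and the lower bounds hold for every reconstruction method. We treat $d$ as a constant.

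### 1.1 Related Works

Sampling along curves and surfaces is known as mobile sampling (Unnikrishnan and Vetterli, 2013). Gröchenig et al. (2015) found the optimal density of parallel lines, and Jaye and Mitkovski (2022) gave a sufficient density for general hypersurfaces. These results concern a known convex spectrum and signals on all of $\mathbb R^d$, where there is no boundary. Dossal et al. (2017) recover sparse measures from Fourier data on radial lines. The only earlier bounds we know for our problem come from passing a slice through each point sample of Xu and Gu (2023). This gives $\tilde O(s)$ slices on a polytope and a polynomial of high degree on a convex body.

Several of our tools are borrowed.

- Averaging over directions to obtain a Riesz kernel is the idea of Kaufman's (1968) proof of Marstrand's projection theorem.
- Quadratic endpoint bounds for scalar exponential sums, and the use of exponential weights to prove them, are known; see Erdélyi (2017), Erdélyi et al. (2020) and, for extrapolation, Zhang (2026). We need a trace version, which we transfer to general priors by a standard determinantal expansion (see Dereziński and Mahoney, 2021).
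- Our boundary covering follows Ewald et al. (1970). Its cardinality estimate is a version of the volume-sensitive bound of Arya et al. (2022), which we derive using the logarithmic Laplace transform as in Klartag (2006).

**Comparison with Xu and Gu (2023).** We take from that paper the model, the use of large symmetric subsets of the region, and the idea of sampling outside it. Their sampling rule bounds the largest possible contribution of one sample. That approach cannot give our polytope bound, since one slice can have leverage of order $s$. We bound a second moment instead, which measures how much a random slice confuses different frequencies. The role of corners also changes. In their analysis the difficulty lies in a lack of corners, whereas for $k\ge2$ our hardest body has many corners, no large number of which lie near a common plane.

### 1.2 Basic Notations

Throughout, $\Omega$ is a convex body, $\mathbb B$ is the unit ball and $s\ge2$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $d$ unless a subscript says otherwise. A tilde hides powers of $\log s$. A family of sets has *bounded overlap* if almost every point lies in $O(1)$ of them. We write $\hat g(\xi)=\int g(x)e^{-i\langle\xi,x\rangle}dx$. By John's theorem, an affine map puts $\Omega$ in *standard position*, $\mathbb B\subset\Omega\subset d\mathbb B$.

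## 2 BACKGROUNDS

Let $\|g\|_\Omega^2=|\Omega|^{-1}\int_\Omega|g|^2$. For a finite measure $\rho$ on $\mathbb R^d$ and $\epsilon>0$, define an operator $A_\rho$ on $L^2(\mu)$ and a number $s(\rho)$ by

$$\langle A_\rho\beta,\beta\rangle_\mu=\int|\mathcal F\beta|^2d\rho,\qquad s(\rho)=\operatorname{tr}\big(A_\rho(A_\rho+\epsilon)^{-1}\big).$$

The *effective dimension* is $s_{\mu,\Omega,\epsilon}=s(u_\Omega)$, where $u_\Omega$ is the uniform probability measure on $\Omega$. We call $(\mu,\epsilon)$ *admissible* if $s_{\mu,\Omega,\epsilon}\le s$.

We observe $f+n$, where the noise $n$ is an arbitrary square-integrable Borel function fixed in advance. A *slice* along an affine $k$-plane $H$ reveals $f+n$ on all of $H\cap\Omega$.

**Definition 2.1.** *Let $N_k(\Omega,s)$ be the least $N$ for which some random $N$-tuple of $k$-planes has the following property. For every admissible $(\mu,\epsilon)$ there is a decoder which, for all $\alpha$ and $n$, computes from the slices a function $f^\sharp$ satisfying*

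$$\|f^\sharp-f\|_\Omega^2\le\epsilon\|\alpha\|_\mu^2+K\|n\|_\Omega^2\tag{1}$$

*with probability at least $2/3$.*

Here $K$ is a sufficiently large constant depending on $d$. The lower bounds hold for every fixed $K$. The decoder knows the prior, but the law of the planes does not depend on it.

An affine change of variables replaces $\mu$ by a linear image and preserves the effective dimension. Hence $N_k$ is affine invariant.

### 2.1 Designs

For $X\subset\Omega$ put

$$E_X(\beta)=\int_X|\mathcal F\beta|^2+\epsilon|X|\,\|\beta\|_\mu^2,\qquad\|\beta\|_*^2=E_\Omega(\beta).$$

Note that $E_X$ is additive in $X$. For a finite measure $\lambda$, let $Y_\lambda$ be the positive operator on $(L^2(\mu),\|\cdot\|_*)$ with quadratic form $\int|\mathcal F\beta|^2d\lambda$.

**Definition 2.2.** *A* design *is a finite measure $\Pi$ on pairs $(H,\lambda)$, where $H$ is a $k$-plane and $\lambda$ is a finite measure on $H\cap\Omega$. Its* cost *is its total mass. It* serves *a weight $w\ge0$ on $\Omega$ if*

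$$\int\lambda\,d\Pi=w\,dx\qquad\text{and}\qquad\int\|Y_\lambda\beta\|_*^2\,d\Pi\le\int w|\mathcal F\beta|^2\tag{2}$$

*for every admissible $(\mu,\epsilon)$ and every $\beta$.*

A sum of designs serves the sum of their weights, and the costs add. The definition is affine invariant: push $\lambda$ forward and multiply it by the Jacobian.

### 2.2 Reconstruction via Ridge Regression

**Algorithm 1** SliceAndReconstruct

*Input:* a design $\Pi$ of cost $R$ and a number $N$.

1. Draw $(H_1,\lambda_1),\dots,(H_N,\lambda_N)$ independently from $\Pi/R$ and record these slices.
2. Put $\bar\lambda=(R/N)\sum_i\lambda_i$.
3. Output $f^\sharp=\mathcal F\beta^\sharp$, where $\beta^\sharp$ minimizes
$$\mathcal J(\beta)=\int|\mathcal F\beta-(f+n)|^2d\bar\lambda+\epsilon|\Omega|\,\|\beta\|_\mu^2.$$

**Lemma 2.1.** *Suppose $\Pi$ serves a weight $w\lesssim1$, and that for all admissible $(\mu,\epsilon)$ and all $\beta$,*

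$$\int_{\{x\in\Omega:\,w(x)<1\}}|\mathcal F\beta|^2\le\tfrac14\|\beta\|_*^2.\tag{3}$$

*Then Algorithm 1 with $N=O((1+R)\log s)$ achieves (1), with $8\epsilon$ in place of $\epsilon$, with probability at least $2/3$.*

Since $s_{\mu,\Omega,\epsilon/8}\le8s_{\mu,\Omega,\epsilon}$, the factor $8$ is removed by building the design for $8s$. We do this without further mention.

## 3 SLICING POLYTOPES

All our designs are assembled from one building block. Let $Q=[-1,1]^d$ and $\psi_0=\mathbf 1_{2Q}*(\mathbf 1_Q/|Q|)$, so that $\mathbf 1_Q\le\psi_0\le\mathbf 1_{3Q}$.

**Definition 3.1.** *A* cell *is an invertible affine map $T$ together with a length $\Lambda\ge1$ such that the* column

$$\mathcal C=T\big([-3,3\Lambda]\times[-3,3]^{d-1}\big)$$

*lies in $\Omega$. Its* core *is $T(Q)$ and its* window *is $\psi=\psi_0\circ T^{-1}$.*

Seen through a window, the signals occupy a frequency set of small volume. A long column makes this set smaller.

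**Lemma 3.1** (Local spectrum). *Let $(T,\Lambda)$ be a cell, let $L$ be the linear part of $T$, and let $\kappa=\min(s,s^2/\Lambda)$. For each admissible $(\mu,\epsilon)$ there is a function $m_0\ge0$ with*

$$m_0\lesssim1,\qquad\int m_0\lesssim\kappa,\qquad\sup_{\xi_1}\int_{\mathbb R^{d-1}}m_0(\xi_1,\xi')\,d\xi'\lesssim\kappa,\tag{4}$$

*such that $m(\xi)=m_0(L^\top\xi)$ satisfies, for all $\beta$ and with $0/0=0$,*

$$\int\frac{|\widehat{\psi\mathcal F\beta}(\xi)|^2}{m(\xi)}\,d\xi\lesssim E_{\mathcal C}(\beta).\tag{5}$$

**Lemma 3.2** (Uniformly random slices). *Consider finitely many cells whose columns have bounded overlap and whose windows $\psi_j$ are supported in a common ball of radius $O(1)$. Suppose their local spectra satisfy $m_j*|\cdot|^{-k}\le U$ everywhere, for all admissible $(\mu,\epsilon)$. Then $\sum_j\psi_j^2$ is served at cost $O(U)$.*

The cost does not grow with the number of cells, because each slice is shared by all the cells it meets. Alternatively, a cell can be given slices of its own.

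**Corollary 3.1.** *For any single cell, $\psi^2$ is served at cost $O(\kappa^{q/d})$.*

The cores need not reach the boundary.

**Lemma 3.3.** *Let $P\subset\Omega$ be a convex body and $0<\theta\le1/2$. Let $P_\theta$ be its image under a homothety of ratio $1-\theta$ about an interior point. For admissible $(\mu,\epsilon)$,*

$$\int_{P\setminus P_\theta}|\mathcal F\beta|^2\lesssim\theta s^2E_P(\beta).$$

A cube minus such a layer, with $\theta\asymp s^{-2}$, is covered by $O(\log^ds)$ cores. This leads to our first result.

**Theorem 3.1** (Polytopes). *If $\Omega$ is a polytope triangulated into $M$ simplices, then*

$$N_k(\Omega,s)\lesssim Ms^{q/d}\log^{d+1}s.$$

*Conversely, $N_k(\Omega,s)\gtrsim s^{q/d}$ for every convex body.*

## 4 SLICING GENERAL CONVEX BODIES

### 4.1 A General Bound

Locally, the boundary of $\Omega$ is the graph of a convex function $\phi$. The cells at height about $\delta$ above it will have cross-sections comparable to

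$$S(y)=\{z\in\mathbb R^{d-1}:\Phi(y+z)+\Phi(y-z)-2\Phi(y)\le\delta\},\qquad\Phi=\phi+|\cdot|^2.$$

These symmetric convex sets play the role of the sets $\Omega_x^{\mathsf{sym}}$ of Xu and Gu (2023).

**Lemma 4.1.** *Let $\phi$ be convex and $2d$-Lipschitz on $\mathbb R^{d-1}$, and let $0<\delta\le1/100$. There are finitely many points $y_j$ with $|y_j|\le1/4$ such that, writing $S_j=S(y_j)$ and $v_j=|S_j|$:*

1. *the sets $y_j+S_j/(24d)$ cover $\{|y|\le1/4\}$;*
2. *the sets $y_j+S_j/8$ have bounded overlap;*
3. *$\sum_jv_j\lesssim1$ and $\sum_j1/v_j\lesssim\delta^{1-d}$.*

Wide cells are often met by a uniformly random plane, so they can share slices. Narrow cells are few by the last inequality, so each can have its own. Balancing the two costs gives the harmonic mean.

**Theorem 4.1** (All convex bodies). *For every convex body, $N_k(\Omega,s)\lesssim s^\gamma\log^2s$.*

### 4.2 Smooth Bodies and the Hardest Body

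A *$\delta$-cap* is a set $\{x\in\Omega:\ell(x)\ge1-\delta\}$, where $\ell$ is affine and $\ell(\Omega)=[0,1]$. Put $\delta_s=(2d\log s/s)^2$.

**Lemma 4.2.** *For large $s$, the planes of any scheme in Definition 2.1 meet each fixed $\delta_s$-cap with probability at least $1/3$.*

Both remaining lower bounds follow by counting the caps that one plane can meet.

**Theorem 4.2** (Smooth bodies). *If $\partial\Omega$ is $C^2$, then for large $s$,*

$$(s/\log s)^q\lesssim_\Omega N_k(\Omega,s)\lesssim_\Omega s^q\log^2s.$$

**Theorem 4.3** (The hardest body). *There is a convex body $\Omega_*$, depending only on $d$ and $k$, such that for all large $s$,*

$$N_k(\Omega_*,s)\gtrsim s^\gamma/\log^{\gamma+2d-1}s.$$

For $k=1$ we have $\gamma=q$, and the ball will do. For $k\ge2$ we have $\gamma>q$, and $\Omega_*$ is built from randomly perturbed nets on the sphere.

### 4.3 Slicing with Outside Samples

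**Corollary 4.1.** *Every convex body $\Omega$ lies in a parallelepiped $\Omega'$ with $|\Omega'|\lesssim|\Omega|$ such that $O(s^{q/d}\log^{d+1}s)$ oblivious slices of $\Omega'$ achieve (1), with $\|n\|_{\Omega'}$ in place of $\|n\|_\Omega$.*

On a smooth body, outside access therefore divides the exponent by $d$.

## 5 CONCLUSION

We have determined the cost of oblivious slicing, up to logarithms, for polytopes, for smooth bodies and in the worst case over convex bodies. On polytopes it is governed by the number of degrees of freedom on a slice. In the other two cases it is governed by the number of planes needed to meet all caps of width about $s^{-2}$. The exact logarithmic factors remain open, as does a formula for each individual body. We have counted only slices, and have not studied the running time of the reconstruction.

## A PRELIMINARY ESTIMATES

### A.1 Proof of Lemma 2.1

We use Theorem 7.7.1 of Tropp (2015). If $X_i$ are independent centered Hermitian matrices with $\lambda_{\max}(X_i)\le b$ and $\sum\mathbb EX_i^2\preceq V$, then for $t\ge\|V\|^{1/2}+b/3$,

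$$\mathbb P\Big(\lambda_{\max}\Big(\sum X_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+bt/3}\Big).$$

Let $Z=Y_{w\,dx}$ and $X_i=Z-RY_{\lambda_i}$. Then $\|Z\|\lesssim1$ and $\operatorname{tr}Z\lesssim s$. By (2), $X_i$ is centered, $X_i\preceq Z$, and $\mathbb EX_i^2\preceq RZ$.

We claim that $Y_{\bar\lambda}\succeq Z-\frac14$ with probability at least $5/6$. Compress all operators to a finite-dimensional subspace, which preserves the stated bounds. If the compression of $Z$ has norm at most $1/4$, the claim is trivial there. Otherwise, taking $t=N/4$ and $V$ the compression of $NRZ$ bounds the failure probability by $O(s)e^{-cN/(1+R)}\le1/6$. Along an increasing sequence of subspaces with dense union the failure events increase, so the claim follows.

On this event, (3) gives

$$\int|\mathcal F\beta|^2d\bar\lambda+\epsilon|\Omega|\,\|\beta\|_\mu^2\ge\tfrac12\|\beta\|_*^2\qquad\text{for all }\beta.$$

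For $\beta=\beta^\sharp-\alpha$, the left side is at most $2\mathcal J(\beta^\sharp)+2\mathcal J(\alpha)\le4\mathcal J(\alpha)$. Hence

$$\|f^\sharp-f\|_\Omega^2\le8\epsilon\|\alpha\|_\mu^2+\frac8{|\Omega|}\int|n|^2d\bar\lambda.$$

The last term has expectation $O(\|n\|_\Omega^2)$. By Markov's inequality it is at most $K\|n\|_\Omega^2$ with probability at least $5/6$. ∎

### A.2 Two Trace Bounds

**Lemma A.1.** *If $\Omega$ is in standard position, every probability measure $\rho$ on $[-d,d]^d$ has $s(\rho)\lesssim s_{\mu,\Omega,\epsilon}$. Consequently this holds for every probability measure on $\Omega$, in any position.*

*Proof.* The functional $A\mapsto\operatorname{tr}(A(A+\epsilon)^{-1})$ is increasing, concave and subadditive on positive trace-class operators. Translating $\rho$ conjugates $A_\rho$ by a unitary, so concavity gives $s(\rho)\le s(\rho*u_\Omega)$. The measure $\rho*u_\Omega$ has density at most $1/|\Omega|$, and its support is covered by $O(1)$ translates of $\Omega$. It is therefore dominated by a sum of $O(1)$ translates of $u_\Omega$. ∎

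**Lemma A.2.** *Let $\nu$ be a compactly supported probability measure and $b\in\mathbb R^d$. Let $\nu_t$ be the translate of $\nu$ by $tb$, and let $\rho=\int_0^1\nu_t\,dt$. Then*

$$\operatorname{tr}\big(A_{\nu_t}(A_\rho+\epsilon)^{-1}\big)\lesssim s(\rho)^2+s(\rho)\qquad(0\le t\le1).$$

*Proof.* In $e^{i\langle\xi,x\rangle}$, replace $\xi$ by finite-valued functions converging pointwise to $\xi$. The resulting operators converge in trace norm, so we may assume that $\mu$ has finite support.

In the basis of normalized atoms, write $P_t=A_{\nu_t}$ and $G=A_\rho$. Then $P_t=e^{-itD}P_0e^{itD}$ with $D$ real and diagonal. For a set $J$ of $r\ge1$ atoms, a superscript $J$ denotes the principal submatrix. We first show that if $G^J$ is invertible, then

$$\operatorname{tr}\big((G^J)^{-1}P_t^J\big)\lesssim r^2.\tag{6}$$

By reversing time we may assume $t\le1/2$.

The Turán–Nazarov inequality (Nazarov, 1993) states that an $r$-term exponential sum $g$ with real frequencies satisfies $\sup_I|g|\le(C|I|/|F|)^{r-1}\sup_F|g|$, for every interval $I$ and every $F\subset I$ of positive measure. Put $\mathcal E=\int_0^{1/2}|g|^2$ and take $F=\{u\in[0,1/2]:|g(u)|^2\le4\mathcal E\}$, so that $|F|\ge1/4$. For $u\ge1/2$ we get

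$$|g(u)|^2\le4\mathcal E(4Cu)^{2(r-1)}\le4\mathcal Ee^{8Cru}.$$

Thus $\int_0^\infty e^{-au}|g(u)|^2du\le2\mathcal E$ for $a=(8C+4)r$. Apply this to $g(u)=\mathcal F\beta(x+(t+u)b)$ with $\beta$ supported on $J$, and integrate against $d\nu(x)$. This gives

$$W:=\int_0^\infty e^{-au}P^J_{t+u}\,du\preceq2G^J.$$

By analyticity in $u$, a null vector of $W$ would be a null vector of $G^J$, so $W$ is invertible. Integration by parts gives $P_t^J=aW-i(WD^J-D^JW)$. Therefore $\operatorname{tr}(W^{-1}P_t^J)=ar$, and (6) follows.

Now expand in principal minors:

$$\det\big(I+(G+zP_t)/\epsilon\big)=\sum_J\epsilon^{-|J|}\det(G^J+zP_t^J).$$

Terms with singular $G^J$ vanish identically, because $\ker G^J\subset\ker P_t^J$. The logarithmic derivative at $z=0$ yields

$$\operatorname{tr}\big((G+\epsilon)^{-1}P_t\big)=\mathbb E\operatorname{tr}\big((G^J)^{-1}P_t^J\big)\lesssim\mathbb E|J|^2,$$

where $J$ has probability proportional to $\epsilon^{-|J|}\det G^J$. The generating function of $|J|$ is $\det(\epsilon+zG)/\det(\epsilon+G)$. So $|J|$ is distributed as a sum of independent Bernoulli variables with total mean $s(\rho)$, and $\mathbb E|J|^2\le s(\rho)^2+s(\rho)$. ∎

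### A.3 Proof of Lemma 3.3

Place the center of the homothety at $0$. For $z\in\partial P$, apply Lemmas A.1 and A.2 with $\nu$ the point mass at $z/2$ and $b=z/2$. For $1/2\le r\le1$ this gives

$$|\mathcal F\beta(rz)|^2\lesssim s^2\Big(\int_{1/2}^1|\mathcal F\beta(uz)|^2du+\epsilon\|\beta\|_\mu^2\Big).$$

Lebesgue measure on $P$ has the form $r^{d-1}dr\,d\sigma(z)$ for a measure $\sigma$ on $\partial P$ of mass $d|P|$. Integrate over $1-\theta\le r\le1$ and over $z$. ∎

## B CELLS AND POLYTOPES

### B.1 Proof of Lemma 3.1

Under a change of variables both sides of (5) scale by $|\det L|$, so we may take $T$ to be the identity. Let $X=[-2,2\Lambda]\times[-2,2]^{d-1}$, $\chi=\mathbf 1_{2Q}$ and $h=\mathbf 1_Q/|Q|$.

Choose an orthonormal basis $(\beta_i)$ for the norm $E_X^{1/2}$, put $p_i=\mathcal F\beta_i$, and define

$$m_0(\xi)=\sum_i|\widehat{\chi p_i}(\xi)|^2=\sup_{\beta\ne0}\frac{|\widehat{\chi\mathcal F\beta}(\xi)|^2}{E_X(\beta)}.$$

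Cauchy–Schwarz gives $m_0\le|2Q|$. Write $u_X=\int_0^1\nu_t\,dt$, where the $\nu_t$ are the uniform measures on the successive cross-sections of $X$. Then

$$\sum_i\int_{2Q}|p_i|^2=\int_0^{2/(\Lambda+1)}\operatorname{tr}\big(A_{\nu_t}(A_{u_X}+\epsilon)^{-1}\big)\,dt.$$

This is at most $s(u_X)\lesssim s$ by Lemma A.1, and it is $O(s^2/\Lambda)$ by Lemma A.2. Plancherel's theorem now gives the second bound in (4). Plancherel in the last $d-1$ variables and Cauchy–Schwarz in the first give the third.

For (5), let $\beta_\xi(\eta)=\beta(\eta)\hat h(\xi-\eta)$. Then

$$\mathcal F\beta_\xi(x)=\int h(y)\,\mathcal F\beta(x+y)\,e^{-i\langle\xi,y\rangle}dy.$$

Since $\psi_0=\chi*h$, we have $\widehat{\psi_0\mathcal F\beta}(\xi)=\widehat{\chi\mathcal F\beta_\xi}(\xi)$. The integrand of (5) is thus at most $E_X(\beta_\xi)$. By Plancherel,

$$\int E_X(\beta_\xi)\,d\xi=(2\pi)^d\int h(y)^2E_{X+y}(\beta)\,dy\lesssim E_{\mathcal C}(\beta),$$

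because $X+Q\subset\mathcal C$. ∎

### B.2 Proof of Lemma 3.2 and Corollary 3.1

Write planes as $H=z+V$, where $V$ is a $k$-dimensional subspace and $z\in V^\perp$. Let $dH$ be given by the invariant probability measure in $V$ and Lebesgue measure in $z$. Let $\sigma_H$ be Lebesgue measure on $H$, so that $\int\sigma_H\,dH=dx$.

For continuous compactly supported $g$, the Fourier transform of $z\mapsto\widehat{g\sigma_{z+V}}(\xi)$ on $V^\perp$ is $\eta\mapsto\hat g(\xi+\eta)$. In polar coordinates, the average over $V$ of Lebesgue measure on $V^\perp$ is a constant times $|\eta|^{-k}d\eta$. Hence

$$\int|\widehat{g\sigma_H}(\xi)|^2dH=c_{d,k}\int_{\mathbb R^d}|\hat g(\xi+\eta)|^2\,|\eta|^{-k}d\eta.\tag{7}$$

Let $w=\sum\psi_j^2$ and $a>0$. Let $\Pi$ be $a\,dH$ restricted to the planes meeting the common ball, with $\lambda_H=a^{-1}w\sigma_H$. Its cost is $O(a)$, and the first condition in (2) holds.

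Put $g_j=\psi_j\mathcal F\beta$ and $g_j'=\psi_j\mathcal F\beta'$. Since $\hat\psi_j\in L^1$, also $\widehat{g'_j}\in L^1$, so Fourier inversion holds pointwise. By Cauchy–Schwarz,

$$\Big|\sum_j\int g_j\overline{g'_j}\,d\sigma_H\Big|^2\lesssim\Big(\sum_j\int m_j|\widehat{g_j\sigma_H}|^2\Big)\Big(\sum_j\int\frac{|\widehat{g'_j}|^2}{m_j}\Big).$$

By (5) and bounded overlap, the last factor is $O(\|\beta'\|_*^2)$. Take the supremum over $\|\beta'\|_*\le1$, integrate, and apply (7):

$$\int\|Y_{\lambda_H}\beta\|_*^2\,d\Pi\lesssim\frac1a\sum_j\int|\hat g_j|^2\,\big(m_j*|\cdot|^{-k}\big)\lesssim\frac Ua\int w|\mathcal F\beta|^2.$$

Choosing $a$ to be a large constant multiple of $U$ proves the lemma.

For the corollary, change coordinates so that $T$ is the identity. Splitting the convolution at radius $r=\kappa^{1/d}$ and using (4) gives $m_0*|\cdot|^{-k}\lesssim r^{q}+\kappa r^{-k}\lesssim\kappa^{q/d}$. ∎

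### B.3 Proof of the Upper Bound in Theorem 3.1 and of Corollary 4.1

A simplex is a union of $O(1)$ parallelepipeds. To see this, take a point with barycentric coordinates $b_0,\dots,b_d$, labelled so that $b_0>0$. The conditions

$$\max(0,b_i-b_0/d)\le b_i'\le b_i+b_0/d\qquad(1\le i\le d)$$

define a parallelepiped inside the simplex that is a relative neighborhood of the point. Compactness and the affine equivalence of simplices give the claim. So $\Omega$ is a union of $O(M)$ parallelepipeds with bounded overlap.

Identify each of them with $[0,1]^d$, and let $\theta=c/s^2$. The intervals $[4a/5,a]$ with $a=\frac12(4/5)^i$, together with their mirror images, cover $(0,1)$. Their concentric triples lie in $[0,1]$ and have bounded overlap. Keep the $O(\log s)$ intervals needed to cover $[\theta/2,1-\theta/2]$. Their $d$-fold products are cores of cells with $\Lambda=1$.

Let $w$ be the sum of all the squared windows. Then $w\lesssim1$, and Lemma 3.3 gives (3) when $c$ is small. By Corollary 3.1, $w$ is served at cost $O(Ms^{q/d}\log^ds)$. Lemma 2.1 completes the proof.

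For Corollary 4.1, put $\Omega$ in standard position and take $\Omega'=[-d,d]^d$. Lemma A.1 gives $s_{\mu,\Omega',\epsilon}\lesssim s$, and $\|\cdot\|_\Omega\lesssim\|\cdot\|_{\Omega'}$. Apply the bound just proved on $\Omega'$, with $\epsilon$ decreased by a constant factor. ∎

## C UPPER BOUNDS FOR CONVEX BODIES

### C.1 Proof of Lemma 4.1

The set $S(y)$ contains the centered ball of radius $c\delta$ and lies in that of radius $\sqrt\delta$. We claim that

$$y'\in y+S(y)/8\quad\Longrightarrow\quad S(y)/4\subset S(y')\subset4S(y).\tag{8}$$

Subtract from $\Phi$ a supporting affine function at $y$. The result takes values in $[0,\delta]$ on $y+S(y)$. So if $y'\in y+S(y)/2$ and $z\in S(y)/2$, the second difference of $\Phi$ at $y'$ with step $z$ is at most $2\delta$. By convexity $z/2\in S(y')$, that is, $S(y)/4\subset S(y')$. If moreover $y'\in y+S(y)/8$, then $y\in y'+S(y')/2$, and exchanging the roles of $y$ and $y'$ proves (8).

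Let $\eta=1/(408d)$. Choose a maximal family of points with $|y_j|\le1/4$ for which the sets $y_j+\eta S_j$ are disjoint.

If $|y|\le1/4$, then $y+\eta S(y)$ meets some $y_j+\eta S_j$. Applying (8) at a common point gives $S(y)\subset16S_j$, so $y\in y_j+17\eta S_j$. This is part 1.

If $y\in y_j+S_j/8$, then (8) shows that $y_j+\eta S_j$ lies in $y+S(y)$ and fills a constant fraction of it. Disjointness gives part 2. It also gives $\sum v_j\lesssim1$ and, with (8),

$$\sum_j\frac1{v_j}\lesssim\int_{|y|\le1}\frac{dy}{|S(y)|^2}.\tag{9}$$

For $a\in\mathbb R^{d-1}$, consider the probability density proportional to $\exp((\langle a,z\rangle-\Phi(z))/\delta)$. Let $y(a)$ be its mean and $\Sigma(a)$ its covariance. The derivative of $y(a)$ is the positive definite matrix $\Sigma(a)/\delta$. Integration by parts gives $a=\mathbb E\nabla\Phi$, so $|a-2y(a)|\le2d$. Thus $a\mapsto y(a)$ is an injective, proper local diffeomorphism, and hence a diffeomorphism onto $\mathbb R^{d-1}$.

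A log-concave density with mean zero and identity covariance is bounded above and below by positive dimensional constants on the ball of radius $1/9$ (Lovász and Vempala, 2007, Theorem 5.14). So the second difference of $\Phi$ at $y(a)$ is $O(\delta)$ for all steps $z$ with $|\Sigma(a)^{-1/2}z|\le1/9$. By convexity, $S(y(a))$ contains a constant multiple of this ellipsoid, and $|S(y(a))|^2\gtrsim\det\Sigma(a)$. Changing variables in (9) gives

$$\sum_j\frac1{v_j}\lesssim\int_{|a|\le2d+2}\frac{\det(\Sigma(a)/\delta)}{\det\Sigma(a)}\,da\lesssim\delta^{1-d}.\qquad∎$$

### C.2 Proof of Theorem 4.1 and the Upper Bound in Theorem 4.2

Put $\Omega$ in standard position and let $\theta=c/s^2$ with $c$ small. By Lemmas 2.1 and 3.3, it suffices to serve a weight $w\lesssim1$ with $w\ge1$ on $(1-\theta)\Omega$. We do so at cost $O(s^\gamma\log s)$ in general, and at cost $O_\Omega(s^q\log s)$ in the $C^2$ case.

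**Patches.** For a unit vector $\omega$, use orthogonal coordinates $x=(t,y)$ with $t=\langle x,\omega\rangle$. For $|y|\le1$, let $\phi(y)=\min\{t:(t,y)\in\Omega\}$. This function is convex, and $-d\le\phi(y)\le-\sqrt{1-|y|^2}$. It is therefore $2d$-Lipschitz on $\{|y|\le1/2\}$. Extend it from that ball to a convex $2d$-Lipschitz function on $\mathbb R^{d-1}$.

The *patch* of $\omega$ is $\{|y|\le1/4,\ \phi(y)\le t\le0\}$, and the *height* of a point is $t-\phi(y)$. As $\omega$ ranges over a $1/(4d)$-net of the sphere, $O(1)$ patches cover $\Omega$.

Let $\delta_0=1/100$. A point of a patch is a convex combination of $(\phi(y),y)\in\Omega$ and $(0,y)\in\Omega/4$. If its height is at least $5\delta_0$, it follows that it lies in $(1-\delta_0/d)\Omega$. Cover this last set by $O(1)$ cores of cubical cells, at total cost $O(s^{q/d})$.

Points of $(1-\theta)\Omega$ have height at least $\theta$. It remains to cover, in each patch, the layers of heights $[4\delta,5\delta]$ for $\delta=\delta_0(4/5)^i\ge\theta/5$. There are $O(\log s)$ such layers.

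**The cells of one layer.** Apply Lemma 4.1, and let $\ell_j$ be an affine function supporting $\phi$ at $y_j$. Then $0\le\phi-\ell_j\le\delta$ on $y_j+S_j$. By John's theorem there are linear maps $L_j$ with

$$S_j/(24d)\subset L_j[-1,1]^{d-1}\subset S_j/24.$$

Define

$$T_j(u_1,u')=\big(\ell_j(y_j+L_ju')+(5+u_1)\delta,\ y_j+L_ju'\big),\qquad\Lambda=\delta_0/\delta.$$

The columns have $|y|\le1/2$ and heights in $[\delta,8\delta_0]$, so they lie in $\Omega$. By Lemma 4.1 they have bounded overlap, and the cores cover the layer. The windows are supported at heights in $[\delta,8\delta]$. Hence the sum $w$ of all squared windows, over all layers and patches, is $O(1)$.

Lemma 3.1 and Corollary 3.1 apply to these cells with $\kappa$ replaced by $\tau=s^2\delta$, since $\kappa\lesssim\tau$. Note that $\tau\gtrsim1$. We now bound the cost of one layer.

**Case $k=1$.** By Cauchy–Schwarz, the number of cells is at most $(\sum v_j\sum1/v_j)^{1/2}\lesssim\delta^{-(d-1)/2}$. Each costs $O(\tau^{(d-1)/d})=O(\tau^{(d-1)/2})$. The layer therefore costs $O(s^{d-1})$, and $d-1=q=\gamma$.

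**Case $k\ge2$.** The local spectrum of the $j$th cell has the form

$$m_j(\xi_1,\xi')=m_0\big(\delta\xi_1,\ L_j^\top(\xi'+\xi_1\nabla\ell_j)\big).$$

By (4), its integral over $\xi'$ is $O(\tau/v_j)$ for every $\xi_1$. Its integral over any ball of radius $r$ is thus $O(\min(r^d,r\tau/v_j))$. Summing over dyadic $r$, and using $1<k<d$, we obtain

$$m_j*|\cdot|^{-k}\lesssim(\tau/v_j)^{q/(d-1)}.\tag{10}$$

Call a cell *wide* if $v_j\ge v_*:=\tau s^{-\gamma(d-1)/q}$. By (10) and Lemma 3.2, the wide cells together cost $O(s^\gamma)$. The number of other cells is at most $v_*\sum1/v_j\lesssim v_*\delta^{1-d}$. By Corollary 3.1, their total cost is at most a constant times

$$\tau^{1+q/d}\,\delta^{1-d}\,s^{-\gamma(d-1)/q}\lesssim s^{2(d-1)-\gamma(d-1)/q}=s^\gamma.$$

Here we used $\tau\gtrsim1$ and $1+q/d\le2\le d-1$. This proves Theorem 4.1.

If $\partial\Omega$ is $C^2$, the second differences of $\Phi$ at $y_j$ are $O_\Omega(|z|^2)$, so $v_j\gtrsim_\Omega\delta^{(d-1)/2}$. The right side of (10) is then $O_\Omega(\tau^{q/2}\delta^{-q/2})=O_\Omega(s^q)$. Lemma 3.2 serves the whole layer at this cost. ∎

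## D LOWER BOUNDS

### D.1 Reduction to Polynomials

**Lemma D.1.** *Let $\ell_1,\dots,\ell_a$ be independent linear forms and let $r^a\le s$. Let $\mathcal P$ be the space of polynomials in these forms of degree less than $r$ in each. For any scheme in Definition 2.1 and any $\theta>0$, there is a decoder which, for all $p\in\mathcal P$ and all $n$, computes from the slices of $p+n$ a function satisfying*

$$\|f^\sharp-p\|_\Omega\le\theta\|p\|_\Omega+\sqrt K\,\|n\|_\Omega$$

*with probability at least $2/3$.*

*Proof.* Substitute $(e^{i\eta\ell_j}-1)/(i\eta)$ for each $\ell_j$. This defines a linear map $p\mapsto f_p$ into the span of $r^a$ exponentials with real frequencies. Given $\theta'>0$, for small $\eta$ we have $\|f_p-p\|_\Omega\le\theta'\|p\|_\Omega$ on $\mathcal P$.

Let $\mu$ be uniform on these frequencies and write $f_p=\mathcal F\alpha_p$. Then $(\mu,\epsilon)$ is admissible for every $\epsilon$. Choose $\epsilon$ so small that $\sqrt\epsilon\|\alpha_p\|_\mu\le\theta'\|p\|_\Omega$ on $\mathcal P$. Apply (1) with signal $f_p$ and noise $p-f_p+n$, taking $\theta'=\theta/(2+\sqrt K)$. ∎

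### D.2 Proof of the Lower Bound in Theorem 3.1

Take $a=d$ and $r=\lfloor s^{1/d}\rfloor$. The restrictions of $\mathcal P$ to a $k$-plane form a space of dimension at most $(dr)^k$. Suppose $N(dr)^k<r^d$. Then the subspace $\mathcal Z\subset\mathcal P$ of polynomials vanishing on all $N$ planes is always nonzero.

Draw $p$ uniformly from the unit sphere of $\mathcal P$, independently of the scheme. Let $p_0$ be its orthogonal projection onto $\mathcal Z$. Conditionally on the scheme's randomness, $p-2p_0$ is also uniform, and it has the same slices as $p$.

By Lemma D.1, with probability at least $1/3$ the common output is within $\theta$ of both polynomials. This forces $\|p_0\|_\Omega\le\theta$, an event whose probability tends to $0$ with $\theta$. The contradiction shows that $N\ge r^q/d^k\gtrsim s^{q/d}$. ∎

### D.3 Proof of Lemma 4.2

Let $\ell$ define the cap, and put $\delta=\delta_s$ and $r=\lfloor s\rfloor$. Let $p$ be the Chebyshev polynomial of degree $r-1$ evaluated at $\ell/(1-\delta)$. Then $|p|\le1$ off the cap, and $p\ge\frac12(1+\sqrt\delta)^{r-1}$ where $\ell\ge1-\delta/2$. The latter part of $\Omega$ contains a homothetic copy of $\Omega$ of ratio $\delta/2$. Therefore

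$$\|p\|_\Omega\ge\tfrac12(\delta/2)^{d/2}(1+\sqrt\delta)^{r-1}\ge s^{d-o(1)}>2\sqrt K$$

for large $s$.

Apply Lemma D.1 with $a=1$ and $\theta=1/2$ to $p$ and to $-p$, in each case with the noise that cancels the polynomial off the cap. This noise has norm at most $1$, so success means an error smaller than $\|p\|_\Omega$.

If no plane meets the cap, both inputs produce zero data, and the decoder cannot succeed on both. The two success probabilities sum to at least $4/3$, so the cap is met with probability at least $1/3$. ∎

### D.4 Proof of the Lower Bound in Theorem 4.2

At a boundary point farthest from the origin, all principal curvatures are positive. They remain bounded below on a closed neighborhood $\Gamma\subset\partial\Omega$ of that point. For $z\in\Gamma$ and small $\delta$, the $\delta$-cap cut parallel to the tangent plane at $z$ lies within distance $r=C_\Omega\sqrt\delta$ of $z$.

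If a plane $H$ meets this cap, so does the boundary of $H\cap\Omega$ in $H$, because an affine function attains its maximum over $H\cap\Omega$ there. That boundary is the image of a $(k-1)$-sphere of radius $O_\Omega(1)$ under the $1$-Lipschitz nearest-point projection. It is therefore covered by $O_\Omega(r^{1-k})$ balls of radius $r$.

Consequently, the points $z\in\Gamma$ whose caps meet $H$ have surface measure $O_\Omega(r^{1-k}r^{d-1})=O_\Omega(r^q)$. Averaging Lemma 4.2 over $\Gamma$ gives $N\delta_s^{q/2}\gtrsim_\Omega1$. ∎

### D.5 Proof of Theorem 4.3

For $k=1$, apply Theorem 4.2 to the ball. Let $k\ge2$.

The projection of the uniform measure on $\mathbb S^{d-1}$ to a $q$-dimensional subspace has density proportional to $(1-|z|^2)^{(k-2)/2}$, which is bounded. So the part of the sphere within distance $r$ of any $k$-plane has measure $O(r^q)$.

For all $i\ge i_0$, with $i_0$ a large constant, put

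$$e_i=2^{-iq/(q+d-1)},\qquad r_i=4\cdot2^{-i}/e_i.$$

Then $r_i^q\asymp e_i^{d-1}=2^{-i\gamma/2}$. Let $U_i$ be the spherical disc of radius $i^{-2}/10$ centered at angle $1/i$ along a fixed great circle. Its distance from every other such disc is $\gtrsim i^{-2}$, and hence exceeds $e_i$.

**Choosing the vertices.** Inside $U_i$, place $M_i\gtrsim(i^2e_i)^{1-d}$ discs of radius $e_i$ at mutual Euclidean distance at least $e_i$. Choose one uniformly random point in each, independently.

For a fixed plane, the number $X$ of these points within distance $2r_i$ has mean $O(r_i^q/e_i^{d-1})=O(1)$. As $X$ is a sum of independent indicators, $\mathbb Ee^X=O(1)$, and so $\mathbb P(X>Ci)\lesssim e^{-Ci}$.

There is a family of $2^{O(i)}$ planes such that, for every plane $H$, the set $H\cap2\mathbb B$ lies within distance $r_i$ of one of them. For large $C$, a union bound lets us fix the points so that *every $k$-plane passes within $r_i$ of at most $Ci$ of the points in $U_i$.*

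**The body.** Let $\Omega_*$ be the closed convex hull of all the chosen points and of one fixed spherical disc far from all the $U_i$. Let $u$ be a chosen point in $U_i$. Every generating point $z$ satisfies

$$1-\langle z,u\rangle=\tfrac12|z-u|^2\ge\tfrac12e_i|z-u|.$$

The inequality $1-\langle z,u\rangle\ge\frac12e_i|z-u|$ defines a closed convex set, so it holds throughout $\Omega_*$. Since $\Omega_*$ has width at most $2$, its $2^{-i}$-cap in direction $u$ lies within distance $r_i$ of $u$.

Given large $s$, choose $i$ with $2^{-i-1}<\delta_s\le2^{-i}$. By Lemma 4.2, the $N$ planes meet at least $M_i/3$ of these $M_i$ caps in expectation. Each plane meets at most $Ci$ of them. Hence

$$N\ge\frac{M_i}{3Ci}\gtrsim\frac{2^{i\gamma/2}}{i^{2d-1}}\gtrsim\frac{s^\gamma}{\log^{\gamma+2d-1}s}.\qquad∎$$
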